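# An Arcsine Law for the Size of the Spatial-Median Alpha Test in Conditional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial-median alpha test of Zhao and Wang (2026) is meant for heavy-tailed returns. Yet it is computed from least-squares spline residuals, and its scaling constant contains a second moment. We determine what the test does when that moment is barely finite or infinite. We give a necessary and sufficient condition for its Gumbel limit, and show that finite variance is neither necessary nor sufficient. At tail index two, the limit is a Gumbel variable plus an independent Cauchy variable. At tail index $\nu\in(1,2)$, the size tends to a generalized arcsine probability that does not depend on the nominal level. This probability changes when the number of knots passes $T^{1-1/\nu}$, and beyond that point the spatial median equals the sample mean to first order. A different scaling restores the Gumbel limit, and we derive its local power.

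## 1 Introduction

A factor pricing model is usually judged by testing whether its alphas vanish. When alphas and loadings drift, the natural hypothesis concerns time-averaged alphas (Li and Yang, 2011; Ang and Kristensen, 2012). For large cross-sections, Ma et al. (2020) and Ma et al. (2024) built sum-type and max-type tests from least-squares spline residuals.

Heavy tails complicate this task. The stable return models of Mandelbrot (1963) and Fama (1965) do not even have a variance. Zhao (2023) therefore applied spatial signs to the spline residuals. Zhao and Wang (2026) used the spatial median of the same residuals to form a max-type test, called CSM, and combined the two tests.

The CSM test thus puts a robust step after a non-robust one. Least squares spreads an extreme return over the neighbouring dates before the median is taken, and the number of knots determines how far it spreads. The existing theory assumes a sub-exponential radial variable, so it does not reveal this interaction. We ask how heavy the tails can be, what happens beyond that point, and whether the knots matter.

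This paper makes three contributions.

First, we reduce the statistic to a Gaussian maximum with a random scale, assuming only a radial moment of order greater than one. This gives an exact criterion for the Gumbel limit.

Second, we find the limits when the criterion fails because of a power tail. In an example with multivariate $t_\nu$ errors and $T^{1/4}$ knots, the size tends to the nominal level for $\nu>2$, to $1/2$ for $4/3<\nu<2$, and to $1$ for $1<\nu<4/3$.

Third, we show that one change of scaling repairs the size in these regimes. For $\nu<2$, the repaired test detects a single alpha at the least-squares rate $T^{1/\nu-1}\sqrt{\log N}$.

Section 2 describes the test and states the limit theorems. Section 3 treats the combination test and the repair. Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

**Notations.** Let $U(x)=x/\|x\|$, with $U(0)=0$. The constants $c,C>0$ may change between occurrences. We write $X\prec Y$, $Y\succ X$ or $X=O_\prec(Y)$ if, for every $\epsilon>0$, with probability tending to one, $|X|\le T^\epsilon Y$ holds simultaneously for all dates, assets and solutions involved. For vectors this applies entrywise. The variable $\mathcal G$ has distribution function $G(x)=\exp(-\pi^{-1/2}e^{-x/2})$.

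## 2 Methodology

The returns follow
$$Y_{it}=\alpha_i(t/T)+\sum_{j=1}^p\beta_{ij}(t/T)f_{jt}+\varepsilon_{it},\qquad i\le N,\ t\le T,$$
with $p$ fixed. Put $\delta_i=T^{-1}\sum_t\alpha_i(t/T)$. The null hypothesis is $H_0:\delta=0$.

Let $B(\cdot)$ be the vector of $L$ normalized B-splines of a fixed order, on deterministic knots with bounded mesh ratio. Let $\tilde B(\cdot)=B(\cdot)-T^{-1}\sum_tB(t/T)$. The matrix $Z$ has rows $(\tilde B(t/T)^\top,f_t^\top\otimes B(t/T)^\top)$, and $P$ is the projection on its column space. Set
$$M=I-P,\qquad h=M\mathbf 1,\qquad \omega_T=h^\top h,\qquad \eta_T=1-\omega_T/T,\qquad m=T/L.$$
The residual vectors $y_t\in\mathbb R^N$ are the rows of $MY$, where $Y$ is the $T\times N$ matrix of returns.

### 2.1 Test procedure

Following Feng, Zou and Wang (2016), let $\hat\theta$ and a positive diagonal matrix $\hat D$ solve
$$\sum_t\hat U_t=0,\qquad \frac1T\sum_t\operatorname{diag}(\hat U_t\hat U_t^\top)=\frac1NI_N,\qquad \hat U_t=U\{\hat D^{-1/2}(y_t-\hat\theta)\}.\tag{1}$$
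Put $\hat r_t=\|\hat D^{-1/2}(y_t-\hat\theta)\|$ and $\hat\varsigma_k=T^{-1}\sum_t\hat r_t^{\,k}$. The statistic of Zhao and Wang (2026) is
$$T_{CSM}=T\hat\zeta\,\|\hat D^{-1/2}\hat\theta\|_\infty^2-2\log N+\log\log N,\qquad 
\hat\zeta=\frac{N\hat\varsigma_{-1}^2}{1-2\eta_T\hat\varsigma_{-1}\hat\varsigma_1+\eta_T\hat\varsigma_2\hat\varsigma_{-1}^2}.$$
Its $p$-value is $p_{CSM}=1-G(T_{CSM})$.

### 2.2 Related works

Cheng, Peng and Zou (2023) obtained Gaussian approximations for spatial medians of independent observations. Zhao et al. (2024) studied the constant-loading version of the test, with a slightly different scaling, assuming a finite radial variance. Zhao, Sun and Feng (2026) developed weighted spatial-sign estimators for constant loadings, also with finite radial variance. Our repair adapts their projection-adjusted studentizer, which is of the sandwich type of White (1980). Feng, Ma and Wang (2026) treated serial dependence in the conditional model with more than eight moments. None of these results covers infinite variance.

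The arcsine probabilities below come from the randomly weighted self-normalized sums of Breiman (1965). Kock and Preinerstorfer (2023) showed that max-type tests can fail because the Gaussian approximation breaks down. The mechanism here is different. The estimator remains conditionally Gaussian to first order, and the failure lies in a single scale factor.

### 2.3 Theoretical results

Fix $c_0>0$. The laws of $f_t$ and $v_t$ below do not depend on $T$.

- **(C1)** $m\ge T^{c_0}$. Each $\alpha_i/d_i$ and $\beta_{ij}/d_i$, with $d_i$ as in (C3), is within $T^{-1/2-c_0}$ of the spline space in the uniform norm.
- **(C2)** The $f_t$ are i.i.d. and bounded, with nonsingular covariance and mean $\mu\ne0$. Put $g_t=\mu^\top(Ef_tf_t^\top)^{-1}f_t$ and $\eta=Eg_t=Eg_t^2\in(0,1)$. Neither $g_t^2$ nor $(1-g_t)^2$ is almost surely constant.
- **(C3)** $\varepsilon_{\cdot t}=v_tD^{1/2}W_t$, where $D=\operatorname{diag}(d_i^2)$, the $W_t$ are i.i.d. $N(0,R)$, and the $v_t>0$ are i.i.d. The sequences $(f_t)$, $(v_t)$ and $(W_t)$ are independent. Also $Ev_t^q<\infty$ for some $q\in(1,2]$, and $Ev_t^{-k}<\infty$ for all $k>0$.
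- **(C4)** $R$ is a correlation matrix with $\max_i\sum_j|R_{ij}|\le C$ and $\max_{i\ne j}|R_{ij}|\le\varrho<1$. Also $T^{1/2+c_0}\le N\le T^{1/c_0}$.

**Remark.** Condition (C1) holds for uniformly Hölder functions of order $r$, with splines of order at least $r$, when $L^{-r}$ is polynomially smaller than $T^{-1/2}$ and $L\le T^{1-c_0}$. It also covers constant coefficients with $L=1$. Condition (C3) includes every multivariate $t_\nu$ law with $\nu>1$. Zhao and Wang (2026) allow non-Gaussian $W_t$, dependent factors, stronger correlation and larger $N$, but require a sub-exponential $v_t$. Our results do not contradict theirs.

Define $\lambda=Ev_t^{-1}$, $s^2=\sum_tv_t^2$, and
$$k_t^2=\sum_uM_{tu}^2v_u^2,\qquad a_t=1/k_t,$$
$$\sigma^2=\sum_tv_t^2(Ma)_t^2,\qquad \sigma_0^2=T-2\eta\lambda\sum_tv_t+\eta\lambda^2s^2 .$$
The first theorem identifies $\sigma$ as the true conditional scale and $\sigma_0$ as the scale that the test uses.

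**Theorem 1.** Assume (C1)–(C4) and $D^{-1/2}\delta\prec s/T$. With probability tending to one, (1) has a solution. Let $W^*=\sigma^{-1}\sum_tv_t(Ma)_tW_t$, which is $N(0,R)$ and independent of $(f_t,v_t)_{t\le T}$. Put $\Delta=\lambda(1-\eta)TD^{-1/2}\delta$. Uniformly over all solutions of (1),
$$\lambda TD^{-1/2}\hat\theta=\sigma W^*+\Delta+O_\prec(T^{-c}s),$$
$$T\hat\zeta\,\|\hat D^{-1/2}\hat\theta\|_\infty^2=\sigma_0^{-2}\|\sigma W^*+\Delta\|_\infty^2+O_\prec(T^{-c}).$$

**Theorem 2.** Assume (C1)–(C4), $H_0$ and $L\le T^{1-1/q-c_0}$. Then $T_{CSM}\to_d\mathcal G$ if and only if
$$\log N\;\frac{(\sum_tv_t^4)^{1/2}}{\sum_tv_t^2}\to_p0.\tag{2}$$
In particular, (2) holds if $Ev_t^{2+\epsilon}<\infty$ for some $\epsilon>0$.

Under the rate $L^3=o(T)$ used by Zhao and Wang (2026), any $q>3/2$ is admissible. Theorem 2 therefore covers the multivariate $t_3$ law of their simulations, which their theory excludes.

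We next consider power tails,
$$\Pr(v_t>x)\sim C_vx^{-\nu}\qquad(x\to\infty).\tag{3}$$

**Theorem 3.** Assume (C1)–(C4), $H_0$, (3) with $\nu=2$, $L\le T^{1/2-c_0}$ and $\log N/\log T\to\kappa$. Put $X=g_1^2/\eta-1$. Then
$$T_{CSM}\to_d\mathcal G+\kappa\{\pi E|X|\cdot\mathcal C-2E(X\log|X|)\},$$
where $\mathcal C$ is standard Cauchy and independent of $\mathcal G$.

**Theorem 4.** Assume (C1)–(C4) and (3) with $1<\nu<2$. Suppose $\|D^{-1/2}\delta\|_\infty=o(T^{1/\nu-1}\sqrt{\log N})$, which includes $H_0$. Consider two regimes:

- (i) $L/T^{1-1/\nu}\to0$, and put $\psi_t=-g_t$;
- (ii) $L/T^{1-1/\nu}\to\infty$, and put $\psi_t=1-g_t$.

In either regime,
$$\Big\|D^{-1/2}\Big(\hat\theta-\frac1T\sum_t\psi_t\varepsilon_{\cdot t}\Big)\Big\|_\infty=o_p(T^{1/\nu-1}\sqrt{\log N}).\tag{4}$$
In regime (ii), the mean $T^{-1}\sum_ty_t$ satisfies (4) in place of $\hat\theta$ as well.

Let $X=\psi_1^2/\eta-1$. In either regime, for **every** level $\gamma\in(0,1)$,
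$$\Pr(p_{CSM}\le\gamma)\to\Pi:=\frac12+\frac2{\pi\nu}\arctan\left(\frac{E\{\operatorname{sgn}(X)|X|^{\nu/2}\}}{E|X|^{\nu/2}}\tan\frac{\pi\nu}4\right).\tag{5}$$

The $p$-value thus converges in law to a variable taking only the values 0 and 1. In regime (i), $EX=0$, so $0<\Pi<1$. In regime (ii), $\Pi=1$ whenever $|g_t|<1-\sqrt\eta$ almost surely, which holds for factors with small enough mean. Alternatives of order $\sqrt{\log N/T}$ leave the limit (5) unchanged.

The transition has a simple source. The coefficient of an extreme error in $\lambda T\hat\theta$ is approximately $\lambda(1-g_t)$ minus a local average of the weights $a_u$. Least squares adds a term of size about $v_t/m$ to each of about $m$ neighbouring residuals. If $v_t\ll m$, the neighbours keep their weights and the local average is $\lambda$. If $v_t\gg m$, they are all downweighted and the local average is zero, which leaves the least-squares coefficient. The largest $v_t$ has order $T^{1/\nu}$, so the change occurs at $m\asymp T^{1/\nu}$.

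## 3 Cauchy combination and robust recalibration

The combination test of Zhao and Wang (2026) adds two truncated Cauchy scores, both nonnegative. It therefore rejects whenever $p_{CSM}$ is small enough, whatever the sum-type test does. In the setting of Theorem 4, its rejection probability has lower limit at least $\Pi$ at every level.

To repair the max-type component, we estimate $\sigma$ itself. Let $\hat a=(1/\hat r_t)_{t\le T}$, and define
$$\hat\sigma^2=\sum_t\hat r_t^2(M\hat a)_t^2,\qquad 
T^*=\frac{NT^2\hat\varsigma_{-1}^2}{\hat\sigma^2}\|\hat D^{-1/2}\hat\theta\|_\infty^2-2\log N+\log\log N .$$
This requires no knowledge of the tail index or the regime.

**Theorem 5.** (a) Under $H_0$, $T^*\to_d\mathcal G$ in the settings of Theorems 3 and 4. The same holds in the setting of Theorem 2, without (2), if $Ev_t^2<\infty$ or $g_t$ has no atoms.

(b) In either regime of Theorem 4, let $\delta_1=xd_1T^{1/\nu-1}\sqrt{2\log N}$ with $x>0$ fixed, and let the other $\delta_i$ vanish. Then
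$$\Pr\{1-G(T^*)\le\gamma\}\to\gamma+(1-\gamma)\Pr\{\mathcal S<(1-\eta)^2x^2\}.$$
Here $\mathcal S$ is positive stable, with $Ee^{-u\mathcal S}=\exp\{-C_v\Gamma(1-\nu/2)E|\psi_1|^\nu u^{\nu/2}\}$.

Recalibration thus restores the level. It cannot restore the rate $\sqrt{\log N/T}$, because by (4) that rate is lost in the estimator itself.

## 4 Examples

**Example 4.1.** Take one factor equal to $\mu\pm1$ with equal probabilities, where $0<\mu\le0.4$. Use multivariate $t_\nu$ errors, $N=T$, cubic splines with $L\asymp T^{1/4}$, and standardized coefficient functions with uniformly bounded third derivatives. Then $g_t^2/\eta-1=\pm2\mu/(1+\mu^2)$ is symmetric, and $(1-g_t)^2>\eta$. Theorems 2–4 give the following limits.

| Tail index | Limiting size of the level-$\gamma$ CSM test |
|---|---|
| $\nu>2$ | $\gamma$ |
| $\nu=2$ | $\Pr\{\mathcal G+2\pi\mu(1+\mu^2)^{-1}\mathcal C>G^{-1}(1-\gamma)\}$ |
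| $4/3<\nu<2$ | $1/2$ |
| $1<\nu<4/3$ | $1$ |

The test based on $T^*$ has limiting size $\gamma$ in all four rows.

**Example 4.2 (infinite variance with a Gumbel limit).** Let $\Pr(v_t^2>x)\sim1/(x\log x)$. Then $Ev_t^2=\infty$, so $s^2/T\to\infty$. Truncation at large multiples of $T/\log T$ and Karamata's theorem give $(\sum_tv_t^4)^{1/2}=O_p(T/\log T)$. Hence (2) holds.

**Example 4.3 (finite variance without a Gumbel limit).** Let $x_j=\exp(2^j)$ for $j\ge1$. Let $v_t^2=x_j$ with probability $1/(x_j\log x_j)$, and $v_t=1$ otherwise. Then $Ev_t^2\le2$. For $T=\lceil x_j\log x_j\rceil$, some $v_t^2$ equals $x_j$ with probability tending to $1-e^{-1}$. On that event the left side of (2) is bounded away from zero, apart from an event of vanishing probability. Hence (2) fails.

## 5 Conclusion

The robustness of the spatial-median alpha test is limited by the least-squares fit that precedes it. Condition (2) marks the limit exactly when the knots grow slowly enough. Below tail index two, the size is an arcsine probability determined by the factor law, the tail index and the knot regime. We have not treated $\nu\le1$ or data-driven knots. In the window $L\asymp T^{1-1/\nu}$, Theorem 1 still applies, but we have no closed form for the size.

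## Appendix A: Preliminary lemmas

By scale equivariance, take $D=I$. Let $\mathcal F$ be the $\sigma$-field generated by all $f_t$ and $v_t$. Put $V=\operatorname{diag}(v_t)$ and $A=\operatorname{diag}(a_t)$. Inequalities involving $c$ and $C$ are asserted with probability tending to one. By (C3) and (C4),
$$s^2\ge cT,\qquad s\le\Big(\sum_tv_t^q\Big)^{1/q}\prec T^{1/q},\qquad v_t^{-1}\prec1,\qquad \tau:=\frac sT+N^{-1/2}\prec T^{-c}.$$

We use three published facts.

- **(F1)** For a Gaussian polynomial of fixed degree, each $L^k$ norm is at most a constant times the $L^2$ norm (Janson, 1997, Chapter 5). By a union bound, polynomially many such variables are each $\prec$ their $L^2$ norm. We apply this given $\mathcal F$.
- **(F2)** If $W\sim N(0,R)$, with $\max_i\sum_jR_{ij}^2\le C$ and $\max_{i\neq j}|R_{ij}|\le\varrho<1$, then $\|W\|_\infty^2-2\log N+\log\log N\to_d\mathcal G$ (Cai, Liu and Xia, 2014, Lemma 6).
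- **(F3)** If $Q$ is positive definite with bounded bandwidth and bounded condition number, then $|(Q^{-1})_{kl}|\le C\|Q^{-1}\|_2e^{-c|k-l|}$ (Demko, Moss and Smith, 1984).

Let $\tilde Z$ have rows $B(t/T)^\top\otimes(1,f_t^\top)$, and let $H$ be the projection on its column space.

**Lemma 1.** We have $M=I-H+hh^\top/\omega_T$, and:

(a) $|H_{tu}|\le Cm^{-1}e^{-c|t-u|/m}$.

(b) $h_t=1-g_t+O_\prec(m^{-1/2})$ and $\eta_T=\eta+O_\prec(m^{-1/2})$. Hence $|P_{tu}-H_{tu}|\le C/T$, $|P_{tu}|\le C/m$, and $M$ has bounded absolute row sums.

(c) The sum of $v_u^{-1}+v_u^{-2}$ over any $\lceil m\rceil$ consecutive dates is at most $Cm$.

*Proof.* By B-spline stability (de Boor, 1978), $\int BB^\top$ has eigenvalues of order $1/L$. The banded matrix $\sum_tB(t/T)B(t/T)^\top$ differs from $T\int BB^\top$ by $O(1)$ in each entry. So $E\tilde Z^\top\tilde Z$ has eigenvalues of order $m$. By Hoeffding's inequality, the banded matrix $\tilde Z^\top\tilde Z$ differs from its mean by $O_\prec(\sqrt m)$ in each entry. Now (F3) and the local support of the splines give (a).

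The column space of $\tilde Z$ is spanned by $Z$ and $\mathbf 1$. Since $\tilde Z$ has full rank, $\mathbf 1$ is not in the span of $Z$. This gives the formula for $M$.

Let $\ell=\sum_tB(t/T)\otimes(1,0,\dots,0)^\top$. From $Z^\top h=0$ we get $\tilde Z^\top h=(\omega_T/T)\ell$. Since $E\{f_t(1-g_t)\}=0$, Hoeffding's inequality gives $\tilde Z^\top(\mathbf 1-g)=(1-\eta)\ell+O_\prec(\sqrt m)$. Both $h$ and $\mathbf 1-g$ lie in the column space of $\tilde Z$. Applying $\tilde Z(\tilde Z^\top\tilde Z)^{-1}$ and (F3) gives
$$Th/\omega_T=(\mathbf 1-g)/(1-\eta)+O_\prec(m^{-1/2}).$$
Averaging squares gives $T/\omega_T=1/(1-\eta)+O_\prec(m^{-1/2})$, and (b) follows.

Part (c) follows from Rosenthal's inequality, a union bound and $m\ge T^{c_0}$. ∎

**Lemma 2.** We have $k_t\ge v_t/2$, and:

(a) $\sum_t(|k_t-v_t|+|a_t-v_t^{-1}|)\prec T^{1-c}$ and $\sum_t|k_t^2-v_t^2|\le Cs^2/m$.

(b) $h^\top a=\lambda(1-\eta)T+O_\prec(T^{1-c})$, $\|Ha\|_\infty\le C$, and
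$$Ma=a-Ha+\lambda(\mathbf 1-g)+O_\prec(T^{-c}).$$

(c) $a_t-v_t^{-1}\prec s/m$ and $\|Ha-\lambda\mathbf 1\|_\infty\le Cs/m+O_\prec(m^{-1/2})$.

(d) For all $J\ge1$ and all $t$, $|(Ha)_t|\le C(Jm/v_t+J/L+e^{-cJ})$.

(e) The correlation matrix $\Omega=AMV^2MA$ satisfies $\|\Omega\|_F\prec s$.

*Proof.* Write $k_t^2=(1-P_{tt})^2v_t^2+\chi_t^2$, where $\chi_t^2=\sum_{u\ne t}P_{tu}^2v_u^2$. Then $k_t\ge v_t/2$, and
$$|k_t-v_t|\le Cv_t/m+\chi_t,\qquad |a_t-v_t^{-1}|\le2|k_t-v_t|/v_t^2.\tag{6}$$

(a) Since $q\le2$, we have $E(\chi_t^q\mid f)\le C\sum_u|P_{tu}|^q\le Cm^{1-q}$. Thus $\sum_t\chi_t\prec T^{1-c}$, and (6) gives the first bound. The second follows from $\sum_tP_{tu}^2=P_{uu}\le C/m$.

(b) Given $f$, Chebyshev's inequality yields $\sum_th_tv_t^{-1}=\lambda\omega_T+O_p(\sqrt T)$. Combine this with (a), $a_t\le2/v_t$ and Lemma 1.

(c) We have $\chi_t\le Cs/m$, so (6) gives the first bound. With Lemma 1(a) and (c), it also gives $\sum_u|H_{tu}||a_u-v_u^{-1}|\le Cs/m$. Next, $H\mathbf 1=\mathbf 1$ and $\sum_uH_{tu}^2\le C/m$. The Marcinkiewicz–Zygmund inequality, given $f$, then shows that $\sum_uH_{tu}v_u^{-1}-\lambda\prec m^{-1/2}$.

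(d) For $u\ne t$ we have $k_u\ge|P_{ut}|v_t$. Hence $|H_{tu}|a_u\le1/v_t+Ca_u/T$. Sum this over $0<|u-t|\le Jm$, using Lemma 1(c). The term $u=t$ is at most $C/(mv_t)$. The remaining dates contribute at most $Ce^{-cJ}$.

(e) The matrix $K=AMV$ has rows of unit length, and $\|\Omega\|_F^2=\|K\|_{S_4}^4$, where $S_4$ is the Schatten norm. Write
$$K=AV-K_1+K_2,\qquad K_1=AHV,\qquad K_2=Ahh^\top V/\omega_T.$$
We have $\|AV\|_{S_4}^4\le16T$ and $\|K_2\|_{S_4}^4\prec s^4/T^2\prec s^2$. The rows of $K_2$ have length $\prec s/T$, so those of $K_1$ have length $\prec1$.

Entries of $K_1$ with $|t-u|>m\log^2T$ are smaller than any power of $T$. After deleting them, $K_1K_1^\top$ has entries $\prec1$ and bandwidth at most $2m\log^2T$. Hence $\|K_1\|_2^2\prec m$. Also $\|K_1\|_F^2\prec\sum_uH_{uu}v_u^2\le Cs^2/m$. Therefore $\|K_1\|_{S_4}^4\le\|K_1\|_2^2\|K_1\|_F^2\prec s^2$. ∎

Now assume $\delta\prec s/T$, and put $z_t=a_ty_t$. Write $z_{ti}=\xi_{ti}+b_{ti}$, where, given $\mathcal F$, the array $\xi$ is centred Gaussian with covariance $\Omega_{tu}R_{ij}$. By (C1) and Lemma 1(b), the $\mathcal F$-measurable shift satisfies
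$$b_{ti}=a_th_t\delta_i+O_\prec(T^{-1/2-c})\prec s/T.\tag{7}$$
In particular, $z_{ti}\prec1$.

**Lemma 3.** (a) For each fixed polynomial $\phi$,
$$\sum_t\{\phi(z_{ti},z_{tj})-E\phi(W_{1i},W_{1j})\}\prec s.$$
Also $\sum_ta_tz_{ti}\prec s$.

(b) Let $\bar n_t=N^{-1}\sum_j(z_{tj}^2-1)$. Then $\bar n_t\prec\tau$ and $\sum_tz_{ti}\bar n_t\prec s\tau$.

(c) Fix $0<\epsilon<1/16$. With probability tending to one, for every $t$, at most $3NT^{-2\epsilon}$ indices $i$ satisfy $|z_{ti}|\le T^{-2\epsilon}$.

*Proof.* (a) By (7), replacing $z$ with $\xi$ costs $O_\prec(s)$. Write $\xi_{tj}=R_{ij}\xi_{ti}+(1-R_{ij}^2)^{1/2}\xi_t'$, with $\xi'$ an independent copy of $\xi_{\cdot i}$. Expand $\phi$ in products of Hermite polynomials. A term of total degree $d$ has time covariance proportional to $\Omega_{tu}^d$.

For $d=1$, the sum of these covariances is $\|VMa\|^2\prec s^2$. For $d\ge2$, it is at most $\|\Omega\|_F^2\prec s^2$. Apply (F1). Likewise, $\sum_ta_t\xi_{ti}$ has variance $\|VMAa\|^2\prec s^2$.

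(b) Let $\bar n_t^0$ be the same average formed from $\xi$. By (F1) and (C4), $\bar n_t^0\prec N^{-1/2}$ and
$$\bar n_t-\bar n_t^0=N^{-1}\sum_j(2\xi_{tj}b_{tj}+b_{tj}^2)\prec\tau s/T.$$
It remains to bound $\sum_t\xi_{ti}\bar n_t^0$. Its first-chaos part is $2N^{-1}\sum_jR_{ij}\sum_t\xi_{tj}\prec s/N$. The rest is in the third chaos and has variance
$$N^{-2}\sum_{t,u}\Omega_{tu}^3\sum_{j,l}(2R_{jl}^2+4R_{ij}R_{il}R_{jl})\prec s^2/N.$$
Apply (F1) again.

(c) Let $\varphi(x)=\min\{1,(2-T^{2\epsilon}|x|)_+\}$. The average $N^{-1}\sum_i\varphi(z_{ti})$ has conditional mean at most $2T^{-2\epsilon}$. As a function of a standard Gaussian vector, it has Lipschitz constant at most $CT^{2\epsilon}N^{-1/2}$. Gaussian concentration and a union bound finish the proof. ∎

## Appendix B: Proofs of the theorems

### B.1 Proof of Theorem 1

The statistic and (1) are unchanged when $\hat D$ is multiplied by a scalar. So write $\hat D^{-1}=N\operatorname{diag}(w_i)$ with $\sum_iw_i=1$. For a pair $(\theta,w)$, define
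$$\langle x,x'\rangle_w=\sum_iw_ix_ix_i',\qquad\rho_t=\|y_t-\theta\|_w,\qquad S_i=\frac1T\sum_t\frac{(y_{ti}-\theta_i)^2}{\rho_t^2}.$$
Taking the trace in (1) shows that all $\rho_t>0$ at a solution. The equations become
$$\theta=\theta^+:=\frac{\sum_t\rho_t^{-1}y_t}{\sum_t\rho_t^{-1}},\qquad Nw_iS_i=1.$$
The first equation says that $\theta$ minimizes the convex function $\sum_t\|y_t-\theta\|_w$. The bounds below rest on events that do not depend on $(\theta,w)$.

**Step 1: every solution has $Nw_i\prec1$.** We have $\|y_t\|_w\prec k_t$ and $\sum_tk_t\prec T$. Minimality gives $T\|\theta\|_w\le2\sum_t\|y_t\|_w\prec T$. Hence $\rho_t\prec k_t$, and
$$S_i\succ\frac1T\sum_t(z_{ti}-a_t\theta_i)^2\ge\frac1T\sum_tz_{ti}^2-\frac{(\sum_ta_tz_{ti})^2}{T\sum_ta_t^2}.$$
By Jensen's inequality, $\sum_ta_t^2\succ T$. By Lemma 3(a), the right side is $1+O_\prec(\tau)$. Thus $Nw_i=1/S_i\prec1$.

**Step 2: every solution has $\|\theta\|_w\prec\tau^{1/2}$.** Put $n_t=\|z_t\|_w^2-1$. For any $w$ with $Nw_i\prec1$,
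$$\|z_t\|_w\succ1,\qquad\sum_t\langle z_t,x\rangle_w^2\prec T\tau\|x\|_w^2,\qquad\sum_tn_t^2\prec T\tau,\tag{8}$$
uniformly in $x$. The first bound follows from Lemma 3(c), since the small coordinates carry total weight at most $3T^{-\epsilon}$.

By Lemma 3(a), the second sum is at most $T\|R\|_2\sum_iw_i^2x_i^2+O_\prec(s)(\sum_iw_i|x_i|)^2$. The third sum equals $\sum_{i,j}w_iw_j\{2TR_{ij}^2+O_\prec(s)\}$. These give the other two bounds.

In any inner-product space,
$$\|y-\theta\|-\|y\|\ge\frac{\|\theta\|^2}{2\|y\|+\|\theta\|}-\frac{2|\langle y,\theta\rangle|}{\|y\|}.$$
Sum this over $y=y_t$. At a solution the left side sums to at most zero. Jensen's inequality and (8) give $T\|\theta\|_w^2\prec T\tau^{1/2}\|\theta\|_w$, as required.

**Step 3: expansion and existence.** Consider any pair with $Nw_i\prec1$ and $\|\theta\|_w\prec\tau^{1/2}$. Then
$$\rho_t^2/k_t^2=1+n_t+e_t,\qquad e_t=-2a_t\langle z_t,\theta\rangle_w+a_t^2\|\theta\|_w^2 .$$
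By (8), both $\rho_t/k_t$ and its reciprocal are $\prec1$. Also $e_t\prec\|\theta\|_w$ and $\sum_t|e_t|\prec T\tau^{1/2}\|\theta\|_w$. Taylor's formula gives
$$\theta_i^+\sum_t\rho_t^{-1}=\sum_tz_{ti}-\frac12\sum_tz_{ti}n_t+O_\prec\Big(\sum_tn_t^2+T\tau^{1/2}\|\theta\|_w\Big).\tag{9}$$
The first two sums on the right are $\prec s$ by Lemma 3(a), and $\sum_t\rho_t^{-1}\succ T$. Hence $\theta^+\prec\tau$.

If also $\|\theta\|_\infty\le1$, the same expansion gives
$$S_i=\frac1T\sum_tz_{ti}^2(1-n_t)+O_\prec(\tau+|\theta_i|)=1+O_\prec(\tau+|\theta_i|).\tag{10}$$
Here we used $T^{-1}\sum_tz_{ti}^2n_t=\sum_jw_j\{2R_{ij}^2+O_\prec(\tau)\}\prec\tau$.

Consider the compact convex set defined by $\|\theta\|_\infty\le\tau^{1/2}$, $|Nw_i-1|\le1/2$ and $\sum_iw_i=1$. By the last two bounds, the continuous map
$$(\theta,w)\mapsto\Big(\theta^+,\ \big(S_i^{-1}\big/\textstyle\sum_jS_j^{-1}\big)_{i\le N}\Big)$$
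sends this set into itself with probability tending to one. Brouwer's theorem gives a fixed point. Since $\sum_iw_iS_i=1$, the fixed point solves (1).

**Step 4: refinement.** At any solution, Steps 1–3 give $\theta\prec\tau$. Then (10) gives $Nw_i=1+O_\prec(\tau)$. It follows that $n_t=\bar n_t+O_\prec(\tau)\prec\tau$ and
$$\rho_t=k_t\{1+O_\prec(\tau)\}.\tag{11}$$
By Lemma 3(a) and (b),
$$\sum_tz_{ti}n_t=\sum_tz_{ti}\bar n_t+\sum_j(w_j-N^{-1})\sum_tz_{ti}(z_{tj}^2-1)\prec s\tau .$$
Also $\sum_tn_t^2\prec T\tau^2\le2s^2/T+2T/N\prec T^{-c}s$, by (C4). Thus (9) becomes
$$\theta_i\sum_t\rho_t^{-1}=\sum_tz_{ti}+O_\prec(T^{-c}s+T\tau^{1/2}\|\theta\|_\infty).$$
Maximizing over $i$ and absorbing the last term shows that $T\|\theta\|_\infty\prec s$. Now (7) and Lemma 2(b) give
$$\theta_i\sum_t\rho_t^{-1}=\sigma W_i^*+\Delta_i+O_\prec(T^{-c}s).\tag{12}$$
Since $h^\top Ma=h^\top a>0$, we have $\sigma>0$ with probability tending to one; on the exceptional event set $W^*=W_1$. Given $\mathcal F$, the vector $W^*$ is $N(0,R)$.

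By (11) and Lemma 2(a), $\hat\lambda:=T^{-1}\sum_t\rho_t^{-1}=\lambda+O_\prec(T^{-c})$. This proves the first expansion.

**Step 5: the statistic.** Since $\hat r_t=\sqrt N\rho_t$,
$$T\hat\zeta\|\hat D^{-1/2}\hat\theta\|_\infty^2=\frac{\max_iNw_i(\theta_i\sum_t\rho_t^{-1})^2}{T-2\eta_T\hat\lambda\sum_t\rho_t+\eta_T\hat\lambda^2\sum_t\rho_t^2}.$$
By (11), Lemma 1(b) and Lemma 2(a), the denominator is $\sigma_0^2+O_\prec(T^{-c}s^2)$. Moreover,
$$\sigma_0^2=\sum_t(1-\eta\lambda v_t)^2+\eta(1-\eta)\lambda^2s^2\asymp s^2 .$$
Together with (12) and $\sigma\prec s$, this proves the second expansion. ∎

### B.2 Proof of Theorem 2

Here $s/m\prec T^{-c_0}$. Lemma 2(b) and (c) give $(Ma)_t=v_t^{-1}-\lambda g_t+O_\prec(T^{-c})$. Hence
$$\sigma^2=\sum_t(1-\lambda v_tg_t)^2+O_\prec(T^{-c}s^2).\tag{13}$$
Put $X_t=g_t^2/\eta-1$, which is bounded, centred and nondegenerate. Since $\sum_tv_t(g_t-\eta)=O_p(s)$,
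$$\sigma^2-\sigma_0^2=\eta\lambda^2\sum_tv_t^2X_t+O_\prec(T^{-c}s^2).$$
Theorem 1 now gives
$$T_{CSM}=\mathcal G_N+\Lambda_T\frac{\|W^*\|_\infty^2}{2\log N}+o_p(1),\qquad \Lambda_T=\frac{2\eta\lambda^2\log N}{\sigma_0^2}\sum_tv_t^2X_t,\tag{14}$$
where $\mathcal G_N=\|W^*\|_\infty^2-2\log N+\log\log N$. The variable $\mathcal G_N$ is independent of $\Lambda_T$. By (F2), it converges in law to $\mathcal G$, and the ratio multiplying $\Lambda_T$ tends to one.

If (2) holds, Chebyshev's inequality given $v$ shows that $\Lambda_T\to_p0$.

Conversely, suppose $T_{CSM}\to_d\mathcal G$. Then $\Lambda_T$ is tight by (14), and $\mathcal G_N+\Lambda_T\to_d\mathcal G$. By independence, the characteristic function of $\Lambda_T$ tends to one near the origin. So $\Lambda_T\to_p0$. The Paley–Zygmund inequality gives
$$\Pr\Big\{\Big|\sum_tv_t^2X_t\Big|\ge\tfrac12\Big(EX_1^2\sum_tv_t^4\Big)^{1/2}\ \Big|\ v\Big\}\ge c .$$
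Since $\sigma_0^2$ depends only on $v$ and has order $s^2$, (2) follows.

Finally, for $0<\epsilon\le2$ we have $(\sum_tv_t^4)^{1/2}\le(\sum_tv_t^{2+\epsilon})^{2/(2+\epsilon)}$. This is $O_p(T^{2/(2+\epsilon)})$ when $Ev_t^{2+\epsilon}<\infty$, which proves the last claim. ∎

### B.3 Proof of Theorem 3

Taking $q$ close to two, (14) applies. The weak law for tail index one gives $s^2/(C_vT\log T)\to_p1$. So $\sigma_0^2\sim\eta\lambda^2C_vT\log T$ in probability.

Let $Q_t=v_t^2X_t$. Since $X$ is bounded and centred, $x\Pr(\pm Q_t>x)\to C_vE|X|/2$. The stable limit theorem (Feller, 1971, Chapter XVII) gives
$$\frac1T\sum_tQ_t-E\{Q_1I(|Q_1|\le T)\}\to_d\frac\pi2C_vE|X|\cdot\mathcal C .$$
Let $\Psi(x)=E\{v_1^2I(v_1^2\le x)\}$. Integration by parts shows that $\Psi(T/x)-\Psi(T)\to-C_v\log x$ for each $x>0$, with the bound $C(1+|\log x|)$. Since $EX=0$, dominated convergence gives
$$E\{Q_1I(|Q_1|\le T)\}=E[X\{\Psi(T/|X|)-\Psi(T)\}]\to-C_vE(X\log|X|).$$
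Substitute these limits in (14). ∎

### B.4 Proof of Theorem 4

The variable $T^{-2/\nu}s^2$ converges in law to a positive stable variable. In particular $\delta\prec s/T$, so Theorem 1 applies. We claim that
$$\sum_tv_t^2\{(Ma)_t-\lambda\psi_t\}^2=o_p(T^{2/\nu}).\tag{15}$$
Use Lemma 2(b). The term $a$ contributes $\sum_tv_t^2a_t^2\le4T=o(T^{2/\nu})$.

In regime (i), $s/m\to_p0$. Lemma 2(c) gives $\|Ha-\lambda\mathbf 1\|_\infty\to_p0$, which proves (15).

In regime (ii), we must show that $\sum_tv_t^2(Ha)_t^2=o_p(T^{2/\nu})$. Fix $\epsilon>0$. We have $m/T^{1/\nu}\to0$ and $L\to\infty$. Letting $T\to\infty$ and then $J\to\infty$ in Lemma 2(d) shows that $(Ha)_t\to_p0$, uniformly over dates with $v_t>\epsilon T^{1/\nu}$. On the other dates, use $\|Ha\|_\infty\le C$ and
$$E\sum_tv_t^2I(v_t\le\epsilon T^{1/\nu})\le C\epsilon^{2-\nu}T^{2/\nu}.$$
Letting $\epsilon\to0$ proves (15).

Given $\mathcal F$, each coordinate of $\sum_tv_t\{(Ma)_t-\lambda\psi_t\}W_t$ is Gaussian with the variance in (15). Its maximum norm is therefore $o_p(T^{1/\nu}\sqrt{\log N})$. With Theorem 1, this gives (4). The mean of the residuals equals
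$$T^{-1}\sum_th_t\varepsilon_{\cdot t}+(\omega_T/T)\delta+O_\prec(T^{-1/2-c}).$$
By Lemma 1(b), it has the same expansion in regime (ii).

Next, (15) gives $\sigma^2=\lambda^2\sum_tv_t^2\psi_t^2+o_p(s^2)$, while $\sigma_0^2=\eta\lambda^2s^2\{1+o_p(1)\}$. Put $X_t=\psi_t^2/\eta-1$. By Theorem 1 and (F2),
$$\frac{T_{CSM}}{2\log N}=\frac{\sum_tv_t^2X_t}{\sum_tv_t^2}+o_p(1).\tag{16}$$
The ratio is of the kind studied by Breiman (1965). Since $X$ is bounded,
$$x^{\nu/2}\Pr(\pm v_t^2X_t>x)\to C_vE(X_\pm^{\nu/2}).$$
So $T^{-2/\nu}\sum_tv_t^2X_t$ converges to a strictly stable law of index $\nu/2<1$, with skewness $\beta_*=E\{\operatorname{sgn}(X)|X|^{\nu/2}\}/E|X|^{\nu/2}$. By (C2) this law is nondegenerate, so it has no atom at zero.

By (16), for every fixed $x$, $\Pr(T_{CSM}\ge x)$ tends to the mass that this law gives to $(0,\infty)$. For a strictly stable law with index $\alpha\ne1$ and skewness $\beta_*$, that mass is
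$$\frac12+\frac1{\pi\alpha}\arctan\Big(\beta_*\tan\frac{\pi\alpha}2\Big)$$
(Zolotarev, 1986). Taking $\alpha=\nu/2$ gives (5). ∎

### B.5 Proof of Theorem 5

By (11) and Lemma 1(b), $\sqrt N M\hat a=Ma+O_\prec(\tau)$. By (11) and Lemma 2(a), $\sum_t|\rho_t^2-v_t^2|\prec T^{-c}s^2$. Hence $\hat\sigma^2=\sigma^2+O_\prec(T^{-c}s^2)$. Whenever $s\prec\sigma$, (12) therefore gives
$$T^*=\|W^*+\Delta/\sigma\|_\infty^2-2\log N+\log\log N+o_p(1).\tag{17}$$
Part (a) follows from (F2) once we check $s\prec\sigma$ in each setting.

- In Theorem 3, B.2 and B.3 give $\sigma^2/\sigma_0^2\to_p1$.
- In Theorem 4, (15) and the stable limit theorem give $\sigma^2/(\lambda^2T^{2/\nu})\to_d\mathcal S>0$.
- In Theorem 2 with $Ev_t^2<\infty$, (13) gives $\sigma^2/T\to_pE(1-\lambda v_1g_1)^2>0$.
- In Theorem 2 with atomless $g_t$, let $o_\epsilon=\sup_x\Pr(|x-\lambda g_1|\le\epsilon)$, which tends to zero with $\epsilon$. Apply Markov's inequality given $v$. With probability at least $1-2o_\epsilon$, the dates with $|v_t^{-1}-\lambda g_t|\le\epsilon$ carry at most half of $s^2$. On that event the sum in (13) is at least $\epsilon^2s^2/2$.

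For (b), the limit $\sigma^2/(\lambda^2T^{2/\nu})\to_d\mathcal S$ still holds, because $\sigma$ does not depend on $\delta$. Thus
$$\frac{(W_1^*+\Delta_1/\sigma)^2}{2\log N}\to_d\frac{(1-\eta)^2x^2}{\mathcal S}.$$
This limit has no atom at one. So the first coordinate in (17) exceeds the critical value with limiting probability $\Pr\{\mathcal S<(1-\eta)^2x^2\}$. Up to an event of vanishing probability, this outcome is determined by $\mathcal F$. The other coordinates are independent of $\mathcal F$, and by (F2) their maximum exceeds the critical value with limiting probability $\gamma$. ∎
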